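\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Sample Compression Beyond the Boosting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting compresses any $m$ examples labeled by a class of VC dimension $d$ to $O(d\log m)$ examples. Pabbaraju (2026) showed that the same bound is optimal for multiclass classes of DS dimension $d$. For binary classes, the sample compression conjecture predicts size $O(d)$. However, the best bound that is independent of the sample size is $O(d^2)$, and it improves on boosting only once $m$ is exponential in $d$.

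We show that every class of VC dimension $d$, over an arbitrary domain, compresses samples of size $m$ to size $O(d\sqrt{\log m}\,(\log\log m)^4)$. This is subquadratic in $d$ for sample sizes up to $\exp(d^{2-o(1)})$. The same bound holds for multiclass classes of graph dimension $d$. Our scheme is a vote among hypotheses that share almost all of their training examples. We find the shared examples by a discrepancy-style random walk, which an entropy argument keeps under control.
\end{abstract}

\section{Introduction}

A sample compression scheme replaces a labeled sample by a few of its examples and a short bit string, from which every label in the sample can be recovered. Littlestone and Warmuth \cite{LW86} introduced the notion and proved that compression implies learnability. For a binary class of VC dimension $d$, learning to constant accuracy takes $\Theta(d)$ examples. Whether compression is equally cheap is one of the oldest open problems in learning theory.

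\begin{conjecture}[\cite{FW95}]
Every binary class of VC dimension $d$ has a sample compression scheme of size $O(d)$.
\end{conjecture}

The classical general construction is boosting \cite{Fre95,FW95}. Each round keeps $O(d)$ examples, trains a hypothesis on them, and reduces a bound on the number of misclassified examples by a constant factor. Stopping when $d$ mistakes remain, one keeps
\begin{equation}\label{eq:boost}
O\big(d\log(m/d)\big)
\end{equation}
examples out of $m$. The construction needs only a weak learner, and in that generality it cannot be improved. Pabbaraju \cite{Pab26} proved that multiclass classes of DS dimension $d_{\mathrm{DS}}$ can be learned to constant accuracy from $O(d_{\mathrm{DS}})$ examples, and that their optimal compression size in the worst case is $\Theta(d_{\mathrm{DS}}\log m)$ for large $m$.

For binary classes, a separate line of work removes the dependence on $m$ at the expense of the dependence on $d$. Moran and Yehudayoff \cite{MY16} obtained size $2^{O(d)}$. Cai et al.\ \cite{CGJ26} recently obtained $O(d^2\log^2d)$, also for multiclass classes of graph dimension $d$. According to \cite[Section 1]{HS26}, the binary bound has since been reduced to $O(d^2)$ by Y.~Huang, by W.~Huang and Lu, and by Li. There are also bounds that grow slowly with the size of a finite class or a finite domain \cite{MSWY15,LS26}. These do not give bounds in terms of $m$, because the reconstructor does not know which $m$ points of the domain form the sample. To our knowledge, the best bound in terms of $d$ and $m$ was therefore
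\begin{equation}\label{eq:sota}
O\big(d\cdot\min\{\log(m/d),\,d\}\big).
\end{equation}
In particular, no general scheme was known to beat boosting on samples of size at most $2^d$.

\subsection{Results}

We replace the logarithm in \eqref{eq:sota} by essentially its square root. In asymptotic bounds, $\log t$ stands for $\max\{1,\ln t\}$.

The improvement comes from a statement about set systems. Let $\mcE$ be a family of subsets of a finite set $S$. One should think of $S$ as the sample, and of each $E\in\mcE$ as the set of examples on which some hypothesis errs. A \emph{completion rule} assigns to every $A\subseteq S$ and $E\in\mcE$ a set $\pi_A(E)\in\mcE$ with
\[
\pi_A(E)\cap A=E\cap A .
\]
It models a reconstructor that sees a hypothesis only on $A$ and has to guess the rest.

\begin{theorem}[Voters can share their examples]\label{thm:main}
Let $S$ be finite, let $\mcE\subseteq2^S$ contain $\emptyset$ and have VC dimension at most $d$, where $d\ge1$, and let $\pi$ be any completion rule. For every probability distribution $p$ on $S$ and every $\eps\in(0,1)$, there are $N=O(\log(1/\eps))$ sets $A_1,\dots,A_N\subseteq S$ and sets $E_1,\dots,E_N\in\mcE$ such that
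\[
|A_1\cup\dots\cup A_N|=O\Big(d\sqrt{\log(1/\eps)}\,\big(\log\log(1/\eps)\big)^4\Big),
\]
and the points that lie in more than $N/3$ of the sets $\pi_{A_i}(E_i)$ have $p$-mass at most $\eps$.
\end{theorem}

Boosting uses the same order of voters and pays $O(d)$ examples for each. In Theorem~\ref{thm:main}, the amortized cost of a voter is $o(d)$ as $\eps\to0$.

\paragraph{Sample Compression.} We state the main consequence in terms of the graph dimension, which equals the VC dimension for binary classes.

\begin{theorem}[Compression beyond boosting]\label{thm:compression}
Every class $\mcH\subseteq\mcY^\mcX$ of graph dimension $d\ge1$ has a sample compression scheme that compresses realizable samples of size $m$ to size
\[
O\Big(d\sqrt{\log(m/d)}\,\big(\log\log(m/d)\big)^4\Big).
\]
The size counts both the retained examples, which are sent as an unordered set, and the bits of side information. The domain and the label space may be infinite.
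\end{theorem}

For example, samples of size $2^d$ compress to size $\widetilde O(d^{3/2})$, whereas \eqref{eq:sota} gives $O(d^2)$. The new bound is $o(d\log(m/d))$ whenever $m/d\to\infty$, uniformly in $d$. It is $o(d^2)$ whenever $\log m=o(d^2/\log^8d)$. Table~\ref{tab} compares the bounds.

Theorem~\ref{thm:compression} does not settle the conjecture. Nor does it improve on $O(d^2)$ for samples of size beyond $\exp(d^2)$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Reference & Meaning of $d$ & Compression size\\
\hline
\cite{Fre95,FW95} & VC dimension & $O(d\log m)$ examples\\
\cite{Pab26} & DS dimension & $\Theta(d\log m)$ examples\\
\cite{MY16} & VC dimension & $2^{O(d)}$\\
\cite{CGJ26} & VC or graph dimension & $O(d^2\log^2d)$\\
Follow-up work, see \cite{HS26} & VC dimension & $O(d^2)$\\
\hline
\textbf{This work} (Theorem~\ref{thm:compression}) & VC or graph dimension & $O\big(d\sqrt{\log m}\,(\log\log m)^4\big)$\\
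\hline
\end{tabular}
\caption{Compression of samples of size $m$ over arbitrary domains.}
\label{tab}
\end{table}

\paragraph{Approximate Compression.} With a budget of $k$ examples, boosting recovers all but an $\exp(-\Omega(k/d))$ fraction of the labels. We essentially square the exponent.

\begin{corollary}[Approximate compression]\label{cor:approx}
For every class of graph dimension $d\ge1$, there is a reconstructor with the following property. For every realizable sample $S$, every distribution $p$ on $S$ and every $\eps\in(0,1)$, some message from $S$ of size $O\big(d\sqrt{\log(1/\eps)}\,(\log\log(1/\eps))^4\big)$ is decoded to a function whose error under $p$ is at most $\eps$.
\end{corollary}

\paragraph{Agnostic Compression.} A standard reduction \cite{DMY16} extends the bound to samples that are not realizable.

\begin{corollary}[Agnostic compression]\label{cor:agnostic}
For every class $\mcH$ of graph dimension $d\ge1$, arbitrary samples of size $m$ can be compressed to the size in Theorem~\ref{thm:compression}, so that the reconstructed function makes no more mistakes on the sample than the best hypothesis in $\mcH$.
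\end{corollary}

\section{Proof Sketch}

We ignore logarithmic factors in this section. Let $k$ be the budget of examples, and let $\lambda\approx\log(1/\eps)$. The goal is to succeed when $k\gg d\sqrt\lambda$.

\paragraph{Rounding a fractional set.} Take a random set $E\in\mcE$ that rarely contains any given point, and complete it from a random set $Y$ of about $k$ points. For a suitable product distribution of $Y$, each point becomes a new error with probability at most about $d/k$. This is not yet a compression, because $Y$ ranges over far more than $k$ points. We therefore round the inclusion probabilities of $Y$ by a martingale, until almost all of their mass sits on $O(k)$ points. Meanwhile we track the probabilities of error through a soft maximum with parameter $\lambda$. The rounding succeeds if the variance that it adds to these probabilities is well below $1/\lambda$.

\paragraph{Avoiding the sensitive directions.} Let $M$ be the suitably normalized matrix of derivatives of the error probabilities with respect to the inclusion probabilities. If the walk avoids the top $k$ singular directions of $M$, it adds variance at most $\|M\|_*^2/k$ per unit time, where $\|M\|_*$ is the nuclear norm. A chaining argument bounds $\|M\|_*$ by a sum of terms $H_n/\sqrt n$, where $H_n$ is the largest entropy of the new errors on $n$ points. The Sauer--Shelah lemma gives $H_n\lesssim\min\{n,d\}$. This yields variance $d/k$, which only recovers the boosting bound.

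\paragraph{Using up the entropy in advance.} To do better, we first choose a set $W$ and a distribution for $E$ that maximize the entropy of $E\cap W$, with penalties for the size of $W$ and for the errors. All completions will then include $W$. Suppose that we mix a completed distribution into the maximizer with weight $\gamma$, and add $n$ points to $W$. This gains $\gamma H_n$ in entropy, while the penalties grow by about $dn/k+d\gamma^2$. The error penalty is \emph{quadratic} in $\gamma$ because the completion changes the error probabilities mainly by a martingale fluctuation. Optimality with $\gamma=\sqrt{n/k}$ now forces
\[
H_n\lesssim d\sqrt{n/k}.
\]
Hence $\|M\|_*\lesssim d/\sqrt k$, and the rounding adds variance $d^2/k^2$, as required.

\paragraph{Public and private noise.} The error probabilities are multilinear, but not linear, in the inclusion probabilities. A walk confined to a subspace has correlated coordinates, and would make them drift. We therefore put the missing noise back, but average over it instead of fixing its outcome. This private noise is small on most coordinates, so it does not disturb the rounding.

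\paragraph{Sources of the ideas.} The closest earlier work is that of Cai et al.\ \cite{CGJ26}. From it we take the use of representatives for all labelings of the retained points, including wrong labelings, the entropy of those labelings as a potential, and the final encoding of the vote by multiplicative weights. Their argument goes on to use a linear order on the class and maximal lotteries, which we do not use. Walks that avoid a set of dangerous directions come from algorithmic discrepancy theory \cite{Ban10,LM15}, and decomposing a measure by a controlled martingale is in the spirit of stochastic localization \cite{Eld13}. Lemma~\ref{lem:nuclear} combines Dudley's chaining \cite{Dud67} with the level-one inequality (see \cite{IMR14}). Lemma~\ref{lem:start} uses the double sampling argument for $\eps$-nets \cite{HW87} and Hoeffding's averaging argument for U-statistics \cite{Hoe63}.

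\section{Preliminaries}

The \emph{traces} of a family $\mcE\subseteq2^S$ on a set $A\subseteq S$ are the sets $E\cap A$ with $E\in\mcE$. The VC dimension of $\mcE$ is the largest size of a set $A$ on which it has $2^{|A|}$ traces.

A hypothesis class is a nonempty set $\mcH\subseteq\mcY^\mcX$. A sample is a finite sequence of examples $(x,y)\in\mcX\times\mcY$. It is \emph{realizable} if some $h\in\mcH$ satisfies $h(x)=y$ for all of its examples. Repetitions play no role for realizable samples, so we treat these as sets.

\begin{definition}[Graph dimension \cite{Nat89}]
The graph dimension of $\mcH$ is the largest $d$ for which there are examples $(x_1,y_1),\dots,(x_d,y_d)$ such that every subset of $\{1,\dots,d\}$ equals $\{i:h(x_i)\ne y_i\}$ for some $h\in\mcH$.
\end{definition}

\begin{definition}[Sample compression scheme \cite{LW86}]
A \emph{message} from a sample $S$ consists of a subset of $S$ and a bit string. Its size is the number of examples plus the number of bits. A \emph{reconstructor} maps messages to functions $\mcX\to\mcY$. A sample compression scheme consists of a reconstructor and, for every realizable sample $S$, a message from $S$ whose reconstruction is correct on all of $S$.
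\end{definition}

By the Sauer--Shelah lemma \cite{Sau72}, a family of VC dimension at most $d$ has at most $e^{\varphi(n)}$ traces on any $n$ points, where
\[
\varphi(n)=d\ln(e+en/d).
\]
The function $\varphi$ is increasing and concave on $[0,\infty)$, and $\varphi(n)/n$ is strictly decreasing.

We write $H$ for Shannon entropy in nats. For $z\in[0,1]^S$, let $|z|=\sum_yz_y$, and let $\Ber(z)$ be the law of the random subset of $S$ that contains each $y$ independently with probability $z_y$. We use Hoeffding's lemma \cite{Hoe63}: a centered random variable $\xi$ with values in an interval of length $\ell$ satisfies $\E e^{t\xi}\le e^{t^2\ell^2/8}$ for all real $t$. We also use the maximal inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $a$ with probability at most $1/a$.

The nuclear norm $\|M\|_*$ of a matrix is the sum of its singular values $s_1\ge s_2\ge\cdots$. It is a norm, it does not increase when columns are deleted, and $\|uv^{\mathsf T}\|_*=\|u\|\|v\|$ for vectors $u,v$. If $Q$ is the orthogonal projection onto the top $\rho$ right singular vectors of $M$ (all of them, if there are fewer), then
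\begin{equation}\label{eq:tail}
\|M(I-Q)\|_F^2=\sum_{j>\rho}s_j^2\le\frac{\|M\|_*^2}{\rho},
\end{equation}
because $s_j\le\|M\|_*/\rho$ for every $j>\rho$.

\section{Main Structural Result}

In this section we prove Theorem~\ref{thm:main}. Fix $S,\mcE,\pi,p$ and $\eps$, and set $\lambda=8\ln(6/\eps)$. Let $C_0$ be a sufficiently large absolute constant, and let $K\ge3$ be the smallest integer with
\begin{equation}\label{eq:K}
K^2\ge C_0\lambda L^8,\qquad\text{where }L=\ln(e+eK).
\end{equation}
Then $K$ is at most a constant multiple of $\sqrt\lambda\ln^4\lambda$. Put
\[
k=Kd,\qquad D=\varphi(k)=Ld.
\]
It suffices to prove the theorem with $|A_1\cup\dots\cup A_N|=O(k)$. In the rest of this section, the constants hidden in $O(\cdot)$ are absolute and do not depend on $C_0$. We note that
\begin{equation}\label{eq:growth}
\varphi(tk)\le D(1+\ln t)\qquad\text{for }t\ge1.
\end{equation}
Finally, let $\gamma_0$ be the power of $1/2$ with $L/(2K)<\gamma_0\le L/K=D/k$, and let $\Gamma=\{1,\frac12,\frac14,\dots,\gamma_0\}$. Then $|\Gamma|\le2L$.

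\subsection{An Extremal Pair}

For a distribution $\mu$ on $\mcE$, write $\mu(x)=\Pr_{E\sim\mu}[x\in E]$, and define
\[
\Phi(\mu)=\frac1\lambda\ln\sum_{x\in S}p(x)e^{\lambda\mu(x)}\ \ge0.
\]
For $W\subseteq S$, let $H_W(\mu)$ be the entropy of $E\cap W$ when $E\sim\mu$. Fix a pair $(W,\mu)$ that maximizes
\begin{equation}\label{eq:objective}
H_W(\mu)-\frac Dk|W|-16D\,\Phi(\mu).
\end{equation}
A maximizer exists by compactness. Its value is nonnegative, since the empty set $W$ and the point mass at $\emptyset\in\mcE$ give the value zero. Hence $\varphi(|W|)\ge|W|\varphi(k)/k$, which forces $|W|\le k$. It follows that $16D\,\Phi(\mu)\le\varphi(k)=D$. Thus
\begin{equation}\label{eq:extremal}
|W|\le k,\qquad\Phi(\mu)\le\frac1{16}.
\end{equation}

For $E\in\mcE$ and $Y\subseteq S$, define the set of \emph{new errors}
\[
\Delta(E,Y)=\pi_{W\cup Y}(E)\setminus E.
\]
This set is disjoint from $Y$. For fixed $E$, it has at most $e^{\varphi(n)}$ possible traces on any $n$ points. For $z\in[0,1]^S$, define the vector $F(z)\in[0,1]^S$ by
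\[
F_x(z)=\Pr_{E\sim\mu,\;Y\sim\Ber(z)}[x\in\Delta(E,Y)],
\]
where $E$ and $Y$ are independent. Each $F_x$ is a multilinear polynomial in $z$.

Let $p_1$ be the distribution on $S$ with $p_1(x)\propto p(x)e^{\lambda\mu(x)}$. We measure a vector $f\in[0,1]^S$ of error probabilities by the potential
\[
\Psi(f)=\sum_{\gamma\in\Gamma}\frac1{(\lambda\gamma)^2}\ln\sum_{x\in S}p_1(x)e^{\lambda\gamma f_x}.
\]
Every term of this sum is nonnegative.

\begin{definition}[Designs]
A \emph{design} is a finitely supported random vector $Z\in[0,1]^S$. Given a design, we draw $E\sim\mu$ independently of $Z$, draw $Y\sim\Ber(Z)$ conditionally on $(E,Z)$, and set
\[
E'=\pi_{W\cup Y}(E),\qquad\Delta=E'\setminus E.
\]
The design is \emph{admissible} if $\Psi(\E F(Z))\le1/(16\lambda)$.
\end{definition}

Consider an admissible design. Let $f=\E F(Z)$, and let $\nu$ be the law of $E'$. Since $\nu(x)\le\mu(x)+f_x$ for all $x$, every $\gamma\in\Gamma$ satisfies
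\begin{equation}\label{eq:price}
\Phi\big((1-\gamma)\mu+\gamma\nu\big)-\Phi(\mu)\le\frac1\lambda\ln\sum_xp_1(x)e^{\lambda\gamma f_x}\le\lambda\gamma^2\Psi(f)\le\frac{\gamma^2}{16}.
\end{equation}

\subsection{From Entropy to the Nuclear Norm}

For a design $Z$ and an integer $n\ge1$, let
\[
H_n=\max_{X\subseteq S,\ |X|\le n}H(\Delta\cap X\mid E,Z).
\]
This sequence is nondecreasing and bounded.

\begin{lemma}[New errors have little entropy]\label{lem:entropy}
Every admissible design satisfies
\[
\sum_{j\ge0}2^{-j/2}H_{2^j}=O\big(LD/\sqrt k\big).
\]
\end{lemma}

\begin{proof}
Fix $X\subseteq S$ with $|X|\le n$, fix $\gamma\in\Gamma$, and let $\mu'=(1-\gamma)\mu+\gamma\nu$. We have $E'\cap W=E\cap W$, and $\Delta\cap X$ is determined by $E'\cap X$ and $E$. Therefore
\[
H_{W\cup X}(\nu)=H_W(\mu)+H(E'\cap X\mid E\cap W)\ge H_W(\mu)+H(\Delta\cap X\mid E,Z).
\]
Also $H_{W\cup X}(\mu)\ge H_W(\mu)$. By concavity of entropy,
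\[
H_{W\cup X}(\mu')\ge H_W(\mu)+\gamma H(\Delta\cap X\mid E,Z).
\]
The pair $(W\cup X,\mu')$ does no better than $(W,\mu)$ in \eqref{eq:objective}. Together with \eqref{eq:price}, this gives
\begin{equation}\label{eq:harvest}
\gamma H_n\le\frac{Dn}k+D\gamma^2.
\end{equation}

We split the sum into three ranges of $n=2^j$.
\begin{itemize}
\item If $n<D^2/k$, we use $H_n\le n$. These terms form a geometric series with sum $O(D/\sqrt k)$.
\item If $D^2/k\le n\le k$, then $\gamma_0\le\sqrt{n/k}\le1$, so some $\gamma\in\Gamma$ lies between $\sqrt{n/k}$ and $2\sqrt{n/k}$. By \eqref{eq:harvest}, $H_n\le3D\sqrt{n/k}$. There are $O(L)$ such terms, and each is at most $3D/\sqrt k$.
\item If $n>k$, then $H_n\le\varphi(n)\le D(1+\ln(n/k))$ by \eqref{eq:growth}. These terms sum to $O(D/\sqrt k)$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Chaining]\label{lem:nuclear}
Let $Z$ be a design and let $w$ be a probability distribution on $S$. The $S\times S$ matrix
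\begin{equation}\label{eq:matrix}
M_{xy}=\sqrt{w(x)}\;\E\big[\Ind[Z_y\le\tfrac12]\,Z_y\,\partial_yF_x(Z)\big]
\end{equation}
satisfies $\|M\|_*\le2\sum_{j\ge0}2^{-j/2}H_{2^j}$.
\end{lemma}

\begin{proof}
Define random vectors $u,\chi\in\mathbb R^S$ by
\[
u_x=\sqrt{w(x)}\,\Ind[x\in\Delta],\qquad
\chi_y=\begin{cases}\dfrac{\Ind[y\in Y]-Z_y}{1-Z_y}&\text{if }Z_y\le\frac12,\\[6pt]0&\text{otherwise.}\end{cases}
\]
Given $Z$, the covariance of $\Ind[x\in\Delta]$ and $\Ind[y\in Y]$ is $Z_y(1-Z_y)\partial_yF_x(Z)$. Hence $M=\E[u\chi^{\mathsf T}]$.

Draw $x_1,x_2,\dots$ i.i.d.\ from $w$, independently of everything else, and let $b_i=\Ind[x_i\in\Delta]$. Let $\mcG_n$ be the $\sigma$-algebra generated by $E$, $Z$, the whole sequence $(x_i)$, and the bits $b_1,\dots,b_n$. Put $u^{(n)}=\E[u\mid\mcG_n]$ and $\chi^{(n)}=\E[\chi\mid\mcG_n]$. We claim that
\begin{equation}\label{eq:two}
\E\|\chi^{(n)}\|^2\le2H_n\quad(n\ge1),\qquad\E\|u-u^{(n)}\|^2\le\frac{H_{n+1}}{n+1}\quad(n\ge0).
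\end{equation}

For the first bound, condition on $\mcG_0$. The coordinates of $\chi$ are then independent, centered and in $[-1,1]$. Let $B$ be an event of positive probability, and let $a=\E[\chi\mid B]$. Jensen's inequality and Hoeffding's lemma give
\[
e^{\|a\|^2}\le\E[e^{\langle a,\chi\rangle}\mid B]\le\frac{e^{\|a\|^2/2}}{\Pr[B]},
\]
so that $\|a\|^2\le2\ln(1/\Pr[B])$. Apply this to the events that fix $(b_1,\dots,b_n)$, and average. We obtain $\E\|\chi^{(n)}\|^2\le2H(b_1,\dots,b_n\mid\mcG_0)\le2H_n$.

For the second bound, let $c_n=H(b_{n+1}\mid\mcG_n)$. The $x_i$ are i.i.d.\ and conditioning reduces entropy, so $c_0\ge c_1\ge\cdots$. By the chain rule, $c_0+\dots+c_n\le H_{n+1}$, and hence $c_n\le H_{n+1}/(n+1)$. The conditional law of $\Delta$ given $\mcG_n$ does not involve $x_{n+1}$, and the variance of a bit is at most its entropy. Therefore
\[
\E\|u-u^{(n)}\|^2=\sum_xw(x)\,\E\Var\big(\Ind[x\in\Delta]\mid\mcG_n\big)=\E\Var(b_{n+1}\mid\mcG_n)\le c_n.
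\]
This proves \eqref{eq:two}.

Now let $a_0=u^{(1)}-u^{(0)}$, and let $a_j=u^{(2^j)}-u^{(2^{j-1})}$ for $j\ge1$. By \eqref{eq:two} and the orthogonality of martingale increments,
\[
\E\|a_j\|^2\le2\cdot2^{-j}H_{2^j}\qquad\text{for all }j\ge0.
\]
Moreover, $u^{(n)}\to u$ in $L^2$, and $\E[u^{(0)}\chi^{\mathsf T}]=0$ because $\chi^{(0)}=0$. As $a_j$ is $\mcG_{2^j}$-measurable, we get
\[
M=\sum_{j\ge0}\E\big[a_j\,(\chi^{(2^j)})^{\mathsf T}\big].
\]
The triangle inequality and the Cauchy--Schwarz inequality now give
\[
\|M\|_*\le\sum_{j\ge0}\sqrt{\E\|a_j\|^2}\sqrt{\E\|\chi^{(2^j)}\|^2}\le2\sum_{j\ge0}2^{-j/2}H_{2^j}.\qedhere
\]
\end{proof}

\subsection{A Fractional Starting Point}

\begin{lemma}[Starting point]\label{lem:start}
There is $z\in[0,1]^S$ with $|z|=O(k)$, with $O(K^2k)$ nonzero coordinates, and with $\Psi(F(z))\le1/(64\lambda)$.
\end{lemma}

\begin{proof}
Let $\beta=\gamma_0/1024$. By Brouwer's theorem, the continuous map on $[0,1]^S$ given by
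\[
z_x\mapsto\min\{1,\max\{0,\,z_x+F_x(z)-\beta\}\}
\]
has a fixed point $z^*$. No coordinate $z^*_x$ equals $1$, since then $F_x(z^*)=0$ and the coordinate would decrease. Consequently $F_x(z^*)\le\beta$ for all $x$, with equality whenever $z^*_x>0$.

We first bound $|z^*|$. Draw $E\sim\mu$ and $Y,Y'\sim\Ber(z^*)$ independently, and let $\Delta=\Delta(E,Y)$. Then
\[
\beta|z^*|=\sum_xz^*_xF_x(z^*)=\E|\Delta\cap Y'|.
\]
Let $V$ be the symmetric difference of $Y$ and $Y'$. Since $\Delta$ avoids $Y$, we have $\Delta\cap V=\Delta\cap Y'$. Given $E$ and $V$, each point of $V$ lies in $Y'$ independently with probability $1/2$. Summing over the possible traces $B$ of $\Delta$ on $V$, we get
\[
\E\big[2^{|\Delta\cap Y'|}\mid E,V\big]\le\sum_B2^{|B|}\Pr[B\subseteq Y'\mid E,V]\le e^{\varphi(|V|)}.
\]
Two applications of Jensen's inequality give $\beta|z^*|\ln2\le\varphi(\E|V|)\le\varphi(2|z^*|)$. Recall that $\beta>D/(2048k)$. If $|z^*|=tk$ with $t\ge1$, then \eqref{eq:growth} yields $t\ln2\le2048(1+\ln(2t))$. Hence $|z^*|=O(k)$.

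Next we make the vector sparse. Let $R=\lceil128\lambda L\rceil$, which is at most $K^2$ by \eqref{eq:K}. Draw independent sets $Y_i\sim\Ber(z^*)$ for $i\in\mathbb Z/R\mathbb Z$, and let $z$ be the average of their indicator vectors. To analyze $z$, draw independent uniform shifts $\theta_y\in\mathbb Z/R\mathbb Z$ for $y\in S$, and set $Y_i'=\{y:y\in Y_{i+\theta_y}\}$. Given the sets $Y_i$, each $Y'_i$ has law $\Ber(z)$. Therefore
\[
F_x(z)=\E_\theta\Big[\frac1R\sum_iF_x(\Ind_{Y'_i})\Big].
\]
Given $\theta$ instead, the sets $Y'_i$ are independent with law $\Ber(z^*)$. Jensen's inequality and Hoeffding's lemma thus give $\E e^{tF_x(z)}\le\exp(t\beta+t^2/(8R))$ for all $t>0$. By concavity of the logarithm,
\[
\E\,\Psi(F(z))\le\sum_{\gamma\in\Gamma}\Big(\frac\beta{\lambda\gamma}+\frac1{8R}\Big)\le\frac{2\beta}{\lambda\gamma_0}+\frac{2L}{8R}\le\frac1{256\lambda}.
\]
Also $\E|z|=|z^*|$. By Markov's inequality, some outcome has $\Psi(F(z))\le1/(64\lambda)$ and $|z|\le4|z^*|$. Its nonzero coordinates are at least $1/R$, so there are at most $R|z|=O(K^2k)$ of them.
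\end{proof}

\subsection{Rounding}

\begin{lemma}[Rounding]\label{lem:round}
There are an admissible design $Z$ and a set $U_0\subseteq S$ such that
\[
|U_0|=O(k)\qquad\text{and}\qquad\sum_{y\notin U_0}\E Z_y=O(k/K^2).
\]
\end{lemma}

\begin{proof}
Let $z$ be given by Lemma~\ref{lem:start}, and set
\[
r=\lceil4L\rceil,\qquad T=8r,\qquad\rho=\lceil k/L^2\rceil.
\]
We run a walk with step size $\eta$ for $n=T/\eta^2$ steps. Here $\eta>0$ is chosen last, sufficiently small and such that $n$ is an integer. The notations $O_*(\cdot)$ and $C_*$ stand for constants that may depend on all the data fixed so far, including $|S|$, but not on $\eta$ or on the history of the walk.

\medskip\noindent\textbf{The walk.}
Each step uses \emph{public} random signs and \emph{private} random signs. Let $\mcF_t$ be generated by the public signs of the first $t$ steps. We maintain a vector $Z_t\in[0,1]^S$, which depends on both kinds of signs. We also maintain a set $J_t\subseteq S$ of \emph{active} coordinates and two vectors $q_t,v_t$, all of which are $\mcF_t$-measurable. Initially,
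\[
Z_0=q_0=z,\qquad v_0=0,\qquad J_0=\{y:0<z_y\le1/16\}.
\]

At time $t$, let $f_t=\E[F(Z_t)\mid\mcF_t]$. If $\Psi(f_t)>1/(16\lambda)$, the walk \emph{aborts}, and nothing changes from then on. Otherwise, the conditional law of $Z_t$ given $\mcF_t$ is an admissible design. For $\gamma\in\Gamma$, let $w_\gamma$ be the distribution with $w_\gamma(x)\propto p_1(x)e^{\lambda\gamma f_{t,x}}$, and let $w$ be the average of these distributions. Let $M$ be the matrix \eqref{eq:matrix} for this design and this $w$, restricted to the columns in $J_t$. Let $Q$ be the orthogonal projection of $\mathbb R^{J_t}$ onto the top $\rho$ right singular vectors of $M$. By Lemmas~\ref{lem:entropy} and~\ref{lem:nuclear} and by \eqref{eq:tail},
\begin{equation}\label{eq:variance}
\|M(I-Q)\|_F^2=O\Big(\frac{L^2D^2}{k\rho}\Big)=O\Big(\frac{L^6}{K^2}\Big).
\end{equation}

Draw public signs $\sigma$ and private signs $\sigma'$ independently and uniformly from $\{-1,1\}^{J_t}$, and put
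\[
g=(I-Q)\sigma,\qquad\zeta=Q\sigma'.
\]
For each $y\in J_t$, set
\begin{align*}
Z_{t+1,y}&=Z_{t,y}\Big(1+\eta\,\Ind[Z_{t,y}\le\tfrac12]\,(g_y+\zeta_y)\Big),\\
q_{t+1,y}&=q_{t,y}(1+\eta g_y),\\
v_{t+1,y}&=v_{t,y}+\eta^2Q_{yy}.
\end{align*}
All other coordinates stay unchanged. For small $\eta$, the factors above lie in $[\frac12,\frac32]$, so $Z_{t+1}\in[0,1]^S$ and $q_{t+1}\ge0$. Finally, let
\[
J_{t+1}=\{y\in J_t:\ q_{t+1,y}\le1/16\ \text{ and }\ v_{t+1,y}\le1/r\}.
\]

We say that the walk \emph{succeeds} if $\Psi(f_n)\le1/(16\lambda)$. In that case it never aborted. Let $U_0=\{y:z_y>0\}\setminus J_n$. We now prove three estimates.

\medskip\noindent\textbf{The walk succeeds with probability at least $5/8$.}
Consider a step at which the walk has not aborted, and let $\delta=f_{t+1}-f_t$. Given $\mcF_t$, the vector $g+\zeta$ is independent of $Z_t$, has mean zero, and has covariance $(I-Q)+Q=I$. Since $F_x$ is multilinear, its Taylor expansion has no square terms. So the terms of first and second order vanish in expectation:
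\[
\E[\delta\mid\mcF_t]=O_*(\eta^3).
\]
If we instead fix $\sigma$ and average only over $Z_t$ and $\sigma'$, the expansion to first order gives $\delta=O_*(\eta)$ and
\[
\sqrt{w(x)}\,\delta_x=\eta\,(Mg)_x+O_*(\eta^2).
\]
The function $\Psi$ is smooth on $[0,1]^S$, and its Hessian at $f_t$ satisfies
\[
\nabla^2\Psi(f_t)[\delta,\delta]=\sum_{\gamma\in\Gamma}\Var_{x\sim w_\gamma}(\delta_x)\le|\Gamma|\sum_xw(x)\delta_x^2.
\]
As $\E[\|Mg\|^2\mid\mcF_t]=\|M(I-Q)\|_F^2$ and $|\Gamma|\le2L$, Taylor's theorem and \eqref{eq:variance} yield
\[
\E[\Psi(f_{t+1})-\Psi(f_t)\mid\mcF_t]\le\eta^2\cdot O(L^7/K^2)+O_*(\eta^3).
\]
After an abort the left side is zero. Summing over the $T/\eta^2$ steps, we get
\[
\E\,\Psi(f_n)\le\frac1{64\lambda}+O\Big(\frac{L^8}{K^2}\Big)+O_*(\eta)\le\frac3{128\lambda},
\]
by \eqref{eq:K}, if $C_0$ is large enough and $\eta$ is small enough. Since $\Psi\ge0$, Markov's inequality bounds the probability of failure by $3/8$.

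\medskip\noindent\textbf{Few coordinates become inactive.}
Every $y\in U_0$ satisfies $q_{n,y}>1/16$ or $v_{n,y}>1/r$. Each $q_{t,y}$ is a nonnegative martingale, so the expected number of coordinates of the first kind is at most $16|z|$. Every projection $Q$ has trace at most $\rho$, so $\sum_yv_{n,y}\le\rho T$, and there are at most $r\rho T$ coordinates of the second kind. Since $k\ge L^2$,
\begin{equation}\label{eq:heavy}
\E|U_0|\le16|z|+r\rho T=O(k).
\end{equation}

\medskip\noindent\textbf{The active coordinates end with little mass.}
Fix $y\in J_0$, and let $B_y$ be the event that the walk succeeds and $y\in J_n$. Call a step a \emph{$y$-step} if the walk has not aborted and $y$ is active. Let $\tau_t$ be $\eta^2$ times the number of $y$-steps among the first $t$ steps. Let $\xi_t$ be the product, over these $y$-steps, of the factors $1+\eta\zeta_y/(1+\eta g_y)$. Then $Z_{t,y}=q_{t,y}\xi_t$, provided that this coordinate of $Z$ was at most $1/2$ at all earlier times.

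In a $y$-step, conditionally on all earlier signs, $g_y$ and $\zeta_y$ are independent and centered, with variances $1-Q_{yy}$ and $Q_{yy}$. Therefore
\begin{align*}
\E\Big(1+\frac{\eta\zeta_y}{1+\eta g_y}\Big)^r&=1+\frac{r(r-1)}2\eta^2Q_{yy}+O_*(\eta^3),\\
\E\sqrt{1+\eta g_y}&=1-\frac{\eta^2}8(1-Q_{yy})+O_*(\eta^3).
\end{align*}
For a suitable $C_*$, it follows that
\[
\xi_t^r\exp\Big(-\frac{r^2v_{t,y}}2-C_*\eta^3t\Big)\qquad\text{and}\qquad\sqrt{q_{t,y}}\,\exp\Big(\frac{\tau_t-v_{t,y}}8-C_*\eta^3t\Big)
\]
are nonnegative supermartingales. Note that $C_*\eta^3t\le C_*T\eta$, which tends to zero with $\eta$.

The first supermartingale starts at $1$, and $v_{t,y}\le1/r+\eta^2$ at all times. If $\xi_t\ge e^2$, this supermartingale is therefore at least $e^r$, for small $\eta$. By the maximal inequality,
\[
\Pr\big[\max\nolimits_t\xi_t\ge e^2\big]\le e^{-r}.
\]
The second supermartingale starts at $\sqrt{z_y}\le1/4$. On $B_y$ we have $\tau_n=T=8r$ and $v_{n,y}\le1$. Hence, for small $\eta$,
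\[
\E\big[\sqrt{q_{n,y}}\,\Ind_{B_y}\big]\le\tfrac14e^{-r+1/8+C_*T\eta}\le\tfrac12e^{-r}.
\]
Suppose that $B_y$ occurs and $\max_t\xi_t<e^2$. Then $q_{t,y}\xi_t\le e^2/16<1/2$ at all times, so $Z_{n,y}=q_{n,y}\xi_n\le e^2q_{n,y}\le2\sqrt{q_{n,y}}$. In all other cases we use $Z_{n,y}\le1$. This shows that $\E[Z_{n,y}\Ind_{B_y}]\le2e^{-r}\le2K^{-4}$.

A coordinate outside $U_0$ either lies in $J_n$ or is identically zero. Since $|J_0|=O(K^2k)$, we conclude that
\begin{equation}\label{eq:light}
\E\Big[\Ind[\text{success}]\sum_{y\notin U_0}\E[Z_{n,y}\mid\mcF_n]\Big]=O(k/K^2).
\end{equation}

\medskip\noindent\textbf{Fixing the public signs.}
By Markov's inequality, each of the random variables in \eqref{eq:heavy} and \eqref{eq:light} exceeds four times its mean with probability at most $1/4$. As $\frac38+\frac14+\frac14<1$, there is an outcome of the public signs for which the walk succeeds and neither variable is that large. Fix this outcome. Its set $U_0$, together with the conditional law of $Z_n$, has the required properties.
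\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Z$ and $U_0$ from Lemma~\ref{lem:round}, and let $\nu$ be the law of $\pi_{W\cup Y}(E)$ under this design. By \eqref{eq:extremal}, and by \eqref{eq:price} with $\gamma=1$, we have $\Phi(\nu)\le1/8$. Markov's inequality gives
\[
p\{x:\nu(x)>1/4\}\le e^{\lambda/8-\lambda/4}=e^{-\lambda/8}.
\]

Let $N=\lceil9\lambda\rceil$, which is at most $K^2$. Draw $N$ independent copies $(E_i,Y_i)$ of $(E,Y)$, and set $A_i=W\cup Y_i$. Call a point \emph{bad} if it lies in more than $N/3$ of the sets $\pi_{A_i}(E_i)$. By Hoeffding's inequality, a point with $\nu(x)\le1/4$ is bad with probability at most $e^{-N/72}\le e^{-\lambda/8}$. So the expected $p$-mass of the bad points is at most $2e^{-\lambda/8}=\eps/3$. At the same time,
\[
\E|A_1\cup\dots\cup A_N|\le|W|+|U_0|+N\sum_{y\notin U_0}\E Z_y=O(k).
\]
By Markov's inequality, some outcome keeps both quantities within three times their expectations. This outcome proves the theorem.
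\end{proof}

\section{Compression Results}

Let $\mcH\subseteq\mcY^\mcX$ have graph dimension $d\ge1$. We first describe the reconstructor, which does not depend on $m$ or $\eps$.

\paragraph{The reconstructor.} Fix a linear order on $\mcX\times\mcY$. Call a pair of finite sets $B\subseteq A\subseteq\mcX\times\mcY$ \emph{feasible} if some hypothesis in $\mcH$ errs on every example of $B$ and is correct on every example of $A\setminus B$. For each feasible pair, fix one such hypothesis $h_{A,B}$.

A message specifies a set $S'$ of examples, a subset $U\subseteq S'$, and an integer $c(s)\ge0$ for each $s\in S'$. Going through $S'$ in the fixed order, we encode membership in $U$ by one bit and $c(s)$ in unary. This takes $2|S'|+\sum_sc(s)$ bits. The \emph{voters} are the hypotheses $h_{A,B}$, one for each feasible pair with $A\subseteq U$. There are at most $3^{|U|}$ of them. A voter $h$ has weight
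\[
2^{-\sum_{(x,y)\in S'}c(x,y)\,\Ind[h(x)\ne y]}.
\]
On a point that occurs in $S'$, the reconstructor outputs its label in $S'$. On any other point, it outputs the label that receives more than half of the total weight, or a default label if there is none.

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
For $h\in\mcH$, let $E_h=\{(x,y)\in S:h(x)\ne y\}$, and let $\mcE=\{E_h:h\in\mcH\}$. This family has VC dimension at most $d$, and it contains $\emptyset$ because $S$ is realizable. For $A\subseteq S$ and $E\in\mcE$, the pair $(A,E\cap A)$ is feasible. Let $\pi_A(E)$ be the set of examples in $S$ on which $h_{A,E\cap A}$ errs. This is a completion rule.

Apply Theorem~\ref{thm:main}, and let $U=A_1\cup\dots\cup A_N$. The hypotheses $h_i=h_{A_i,E_i\cap A_i}$ are among the voters for $U$. Let $S_{\mathrm{bad}}$ be the set of examples on which more than $N/3$ of the $h_i$ err. Then $p(S_{\mathrm{bad}})\le\eps$.

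We choose the integers $c(s)$ by the weighted majority algorithm \cite{LW94}. Start with $c=0$. As long as there is an example $s\in S\setminus S_{\mathrm{bad}}$ on which the erring voters hold at least half of the total weight, increase $c(s)$ by one. Each update multiplies the total weight by at most $3/4$. After $t$ updates, by averaging, some $h_i$ has erred in at most $t/3$ of them. Hence
\[
2^{-t/3}\le3^{|U|}(3/4)^t,
\]
which gives $t\le20|U|$. So the process stops, and the vote is then correct on all of $S\setminus S_{\mathrm{bad}}$. Take $S'=U\cup\{s:c(s)>0\}$. The message has size $O(|U|)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
Let $S$ be a realizable sample with $m$ distinct examples. If $m\le2d$, send all of it. Otherwise, use the construction above with the uniform distribution $p$ and $\eps=d/m$. Then $|S_{\mathrm{bad}}|\le d$. Add these examples to $S'$, leaving $U$ and the weights unchanged. The reconstruction is now correct on all of $S$, and the size of the message has grown by $O(d)$.
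\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Let $h\in\mcH$ make the fewest mistakes on the sample. The examples on which $h$ is correct form a realizable sample of size at most $m$. Compress it by Theorem~\ref{thm:compression}. The reconstruction is correct on every example on which $h$ is correct.
\end{proof}

\section{Concluding Thoughts}

For binary classes, Theorem~\ref{thm:compression} and the quadratic schemes together give size $d\cdot\min\{\sqrt{\log m},\,d\}$, up to a factor polynomial in $\log\log m$. The conjecture asks to replace this minimum by a constant, and it remains open. The two bounds meet when $\log m\approx d^2$. Any exponent below $1/2$ in Theorem~\ref{thm:compression} would thus also give subquadratic compression for samples of size beyond $\exp(d^2)$.

Our proof applies the Sauer--Shelah lemma to the error sets of all hypotheses, including those that are wrong on the retained examples. Some assumption of this kind is necessary: by the lower bound of \cite{Pab26}, Theorem~\ref{thm:compression} is false if the graph dimension is replaced by the DS dimension. On the other hand, the proof only needs the dimension of the class restricted to the sample, and it works for every completion rule. It would be interesting to know how much more can be gained by choosing the completion rule well.

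\end{document}
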